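\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Inst}{\mathsf{Inst}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\un}{\mathsf{U}}
\newcommand{\si}{\mathsf{S}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lang}{\mathcal{L}_{\mathcal{C}}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\Far}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Decidability of Temporal STIT Logics\\ over Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidability of Temporal STIT Logics over Real Time}
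\institute{}
\maketitle

\begin{abstract}
This paper shows that temporal STIT logic is decidable when time is continuous. The language has historical necessity, STIT operators for finitely many agents and their grand coalition, and the non-metric connectives Until and Since. We decide satisfiability on three classes of frames whose histories are ordered like the real line: relational frames, BT+AC frames (in which every maximal chain is a history), and BT+AC frames with a common real-valued clock. The three logics are distinct. No finite-variability or measurability condition is placed on valuations or choices. For any other family of coalition operators that includes historical necessity, each of the three logics is decidable exactly when its atemporal fragment is.

\keywords{STIT logic \and Branching time \and Continuous time \and Relational semantics \and Decidability \and Games on ordinals}
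\end{abstract}

\section{Introduction}

STIT logics describe what agents bring about by their choices in an indeterministic world. The underlying theory of branching time and agents' choices (BT+AC) does not assume that time passes in steps \cite{BelPerXu01}, and an agent who steers a vehicle may well have a choice at every moment of a real interval. Yet the published decision procedures for temporal STIT that we know of concern discrete time. This raises the question of whether reasoning about agency in continuous time can be automated at all.

Our starting point is the work of van Berkel and Lyon \cite{BerLyo19,BerLyo19app}. With automated reasoning in view, they give cut-free calculi based on relational frames for the atemporal logic $\ldm$, for Lorini's tense logic $\tstit$ \cite{Lor13}, and for $\xstit$. In \cite{BerLyo19app} they prove $\ldm$ complete for temporal frames by multiplying its canonical model by $\mathbb{N}$, so that genuine choices occur at time $0$ only. The same idea works with $\RR$ in place of $\mathbb{N}$ (lemma \ref{lem:cons}), since the atemporal language sees neither the flow of time nor the difference between relational and BT+AC frames. A language with tense sees both. We study such a language when the flow is $\RR$ and choices may occur at every moment.

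We prove that STIT logic with Until and Since, for individual agents and the grand coalition, is decidable on three classes of frames with histories of order type $\RR$: (i) relational frames, (ii) BT+AC frames, and (iii) BT+AC frames whose histories are synchronized by a clock. The last class consists of the structures of \cite{BelPerXu01} whose instants are ordered like the reals. More generally, adding real time to an atemporal group STIT logic preserves decidability, for any family of coalitions. Dropping the agents, we obtain the decidability of Ockhamist logic with Until and Since on these classes. The language has no metric operators and no operator that refers to the clock. Nevertheless the clock changes the logic (proposition \ref{prop:sep}).

The closest earlier results are of three kinds. First, atemporal STIT is decidable for individual agents \cite{BalHerTro08}, also with the grand coalition \cite{Sch12}, and is undecidable with all coalitions of three or more agents \cite{HerSch08}. In discrete time, decidability was proved by Boudou and Lorini for full trees \cite{BouLor18} and by Rong and Ding for interpreted systems \cite{RonDin25}. Second, Gurevich and Shelah \cite{GurShe85} decided the branching-time logic of the class of \emph{all} trees, without agents and with atoms evaluated at moments. Third, the logic of Until and Since on a \emph{single} real line is decidable \cite{BurGur85}, and is in fact PSPACE-complete \cite{Rey10}. To our knowledge, decidability for full real-time trees is new even without agents.

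There are two difficulties. The first is that uncountably many histories run along one real segment, each with its own valuation. The existence of such a segment is a monadic statement about $\RR$, and the monadic theory of $\RR$ is undecidable \cite{She75,GurShe82}. We reduce the statements that we need to the fragment with quantifiers over $F_\sigma$ sets, which Rabin proved decidable. The second is that a maximal chain may change direction transfinitely often within a bounded time. In the presence of a clock it must then be continued, and it must end exactly when time diverges. We treat this by a game of countable ordinal length.

Several ingredients come from elsewhere. Types and runs follow the quasimodel method \cite{HodWolZak00}, and the limit conditions on runs are those of automata on linear orderings \cite{BruCar07}. Reachability games on ordinals were solved by Cristau and Horn \cite{CriHor08}. We need a variant, which we prove by an induction in the style of McNaughton \cite{McN93}. Detecting divergence by counting units of time is familiar from timed games \cite{AlfEtAl03}.

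Section \ref{sec:logics} introduces the logics and states the main theorem. Section \ref{sec:runs} describes histories by runs, section \ref{sec:offers} decides which segments exist, and section \ref{sec:games} solves the games. In section \ref{sec:dec} we build a canonical model from a strategy and prove its truth lemma. We work in ZFC throughout.

\section{Real-Time STIT Logics}\label{sec:logics}

\subsection{Language and Semantics}

\begin{definition}[The Language $\lang$]
Let $Ag=\{1,\dots,n\}$, and let $\C$ be a family of subsets of $Ag$ with $\emptyset\in\C$. The language $\lang$ is given by
\[
\phi ::= p \mid \top \mid \neg\phi \mid \phi\wedge\phi \mid [A]\phi \mid \un(\phi,\phi) \mid \si(\phi,\phi),
\]
where $p$ is a propositional variable and $A\in\C$. A formula without $\un$ and $\si$ is \emph{atemporal}.
\end{definition}

We write $\Box$ for $[\emptyset]$ and $\f\phi$ for $\un(\phi,\top)$, with duals $\Diamond$ and $\g$. The past tenses are defined from $\si$ in the same way. For $\C_0=\{\emptyset,\{1\},\dots,\{n\},Ag\}$ the language contains that of $\tstit$. It also contains $[A]\un(\top,\phi)$, a continuous counterpart of the $\xstit$ operator: $A$ sees to it that $\phi$ holds for some time immediately afterwards.

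\begin{definition}[Real-Time Frames]\label{def:frames}
A \emph{real-time frame} is a tuple $(M,<,H,\{c^m \mid m\in M\})$ such that:
\begin{itemize}
\item[{\rm\textbf{(F1)}}] $<$ is a strict partial order on the non-empty set $M$ of \emph{moments}. The predecessors of each moment form a chain, and any two moments have a common lower bound.
\item[{\rm\textbf{(F2)}}] $H$ is a family of downward closed chains of order type $\RR$, called \emph{histories}, which covers $M$. Repetitions are allowed. We write $H_m$ for the family of histories through $m$.
\item[{\rm\textbf{(F3)}}] $c^m$ maps $H_m$ \emph{onto} a product $C^m_1\times\dots\times C^m_n$ of sets of choices.
\item[{\rm\textbf{(F4)}}] If $h,h'\in H_m$ share a moment later than $m$, then $c^m(h)=c^m(h')$.
\end{itemize}
The frame is \emph{full} iff $H$ lists every maximal chain exactly once, and nothing else. A \emph{clock} is a map $M\to\RR$ that restricts to an order isomorphism from each history onto $\RR$. We let $\Rel$ be the class of all real-time frames, $\Full$ the class of full ones, and $\Inst$ the class of full ones that have a clock.
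\end{definition}

Condition (F3) is independence of agents, and (F4) is the principle of no choice between undivided histories.

\begin{definition}[Semantics]
A \emph{model} is a frame with a valuation $V$, which assigns to each variable an arbitrary set of pairs $m/h$ with $m\in h$. The Boolean clauses are as usual, and:
\begin{itemize}
\item $m/h\models p$ iff $m/h\in V(p)$;
\item $m/h\models[A]\psi$ iff $m/h'\models\psi$ for all $h'\in H_m$ with $c^m(h')|_A=c^m(h)|_A$;
\item $m/h\models\un(\psi,\chi)$ iff there is $m'\in h$ with $m<m'$ such that $m'/h\models\psi$, and $m''/h\models\chi$ whenever $m<m''<m'$;
\item the clause for $\si$ is the mirror image of the clause for $\un$.
\end{itemize}
An \emph{atemporal model} is a non-empty set $W$ with a surjection $c:W\to\prod_i C_i$ and a valuation on $W$. In it, $[A]$ is interpreted by the same clause.
\end{definition}

The frames in $\Rel$ are just the connected relational $\tstit$ frames \cite{Lor13,BerLyo19} whose time-lines have order type $\RR$ (cf.\ \cite{CiuLor18}). In the notation of \cite{BerLyo19}, take the $\mathcal{R}_\Box$-classes as moments, the time-lines as histories, and the $\mathcal{R}_i$-classes as choices. Conditions (C4)--(C7) there give (F1) and (F2), condition (C2) gives (F3), and (C3) and (C6) give (F4). In the other direction, take the pairs $m/h$ as worlds.

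\subsection{Comparison of the Three Logics}

The next lemma adapts the construction of \cite{BerLyo19app} to real time.

\begin{lemma}[Conservativity]\label{lem:cons}
For each $\X\in\{\Rel,\Full,\Inst\}$, an atemporal formula is satisfiable on $\X$ iff it has an atemporal model.
\end{lemma}

\begin{proof}
Each moment of a real-time model gives an atemporal model on $H_m$. Conversely, given an atemporal model on $W$, place one copy of $(0,\infty)$ above $(-\infty,0]$ for each element of $W$. The maximal chains correspond to the elements of $W$. Use the given choices and valuation at moment $0$, and give each agent a single choice elsewhere. This frame is in $\Inst$. \qed
\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
Some formula is valid on $\Full$ but not on $\Rel$, and some formula is valid on $\Inst$ but not on $\Full$.
\end{proposition}

\begin{proof}
In both countermodels the moments are pairs $(t,X)$ with $t\in\RR$ and $X\subseteq(0,t]$, where $(t,X)<(t',X')$ iff $t<t'$ and $X=X'\cap(0,t]$. Each agent always has a single choice, $p$ holds at $(t,X)/h$ iff $t\in X$, and we evaluate at $(0,\emptyset)$.

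\textbf{(i)} We use the familiar formula $\Box\g\Diamond\f\Box p\to\Diamond\g\f p$ (cf.\ \cite{Bur78}). Suppose that its antecedent holds at $m$ in a full model. Take a maximal chain of $\Box p$-moments above $m$. It has no strict upper bound, so it is cofinal in any history containing it, and the consequent holds. For a countermodel in $\Rel$, allow only finite sets $X$, and take one history for each finite subset of $(0,\infty)$.

\textbf{(ii)} Put $\mathsf{K}^+\psi=\neg\un(\top,\neg\psi)$ and $\mathsf{K}^-\psi=\neg\si(\top,\neg\psi)$, and consider
\[
\Box\g\Diamond\mathsf{K}^+\Box p\to\Diamond\f\,\mathsf{K}^-p .
\]
If the antecedent holds at $m$ on a frame in $\Inst$, we can choose $\Box p$-moments $m_1<m_2<\cdots$ above $m$ such that $m_{j+1}$ is less than $2^{-j}$ later than $m_j$ by the clock. They lie on a history, which has a moment at the supremum of their times. There $\mathsf{K}^-p$ holds.

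For a countermodel in $\Full$, allow the sets $X$ that contain no infinite increasing sequence. Every maximal chain projects onto an open initial segment of $\RR$, and so has order type $\RR$. The antecedent holds, since $X\subseteq(0,t]$ can be extended by a sequence decreasing to $t$. But $\mathsf{K}^-p$ holds nowhere. \qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:main}
Let $\X\in\{\Rel,\Full,\Inst\}$. Satisfiability of $\lang$-formulae on $\X$ is decidable iff satisfiability of atemporal $\lang$-formulae is decidable. In particular, it is decidable for $\C=\C_0$.
\end{theorem}

The proof of the equivalence uses the following three classical results.

\begin{theorem}[Rabin {\cite[Theorem 2.9]{Rab69}}; see also \cite{Man24}]\label{thm:rabin}
The monadic theory of $(\RR,<)$ with set quantifiers restricted to $F_\sigma$ sets is decidable.
\end{theorem}

A \emph{deterministic ordinal automaton} over a finite alphabet $\Gamma$ has a finite set $S$ of states, an initial state $s_0$, and maps $\delta:S\times\Gamma\to S$ and $\delta_{\lim}:\mathcal{P}(S)\to S$. It uses $\delta$ at successor stages. At a limit stage its state is $\delta_{\lim}(Y)$, where $Y$ is the set of states occurring cofinally below that stage.

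\begin{theorem}[B\"uchi \cite{Buc73}]\label{thm:buchi}
From a monadic second-order sentence about $\Gamma$-words one can compute a deterministic ordinal automaton and a set of its states such that a word of countable ordinal length satisfies the sentence iff it leads to a state in that set.
\end{theorem}

\begin{theorem}[B\"uchi and Landweber \cite{BucLan69}]\label{thm:bl}
Consider a game of length $\omega$ on a finite graph, in which the winner of a play depends only on the set of vertices visited infinitely often. One of the players has a winning strategy, and one can compute which.
\end{theorem}

\section{Types and Runs}\label{sec:runs}

In this section we replace truth along a history by local conditions on a labelling. Fix a formula $\phi$, put $\phi^*=\Diamond\f\phi$, and let $\Phi$ be the set of subformulae of $\phi^*$.

\begin{definition}[Types, Moment Types]\label{def:types}
A \emph{type} is a set $q\subseteq\Phi$ that respects the truth tables for $\top$, $\neg$ and $\wedge$. A non-empty set $a$ of types is a \emph{moment type} iff there are sets $C_1,\dots,C_n$ and a relation $E_a\subseteq(\prod_iC_i)\times a$, projecting onto both factors, such that for all $(c,q)\in E_a$ and $[A]\psi\in\Phi$,
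\begin{equation}\label{eq:moment}
[A]\psi\in q \quad\text{iff}\quad \psi\in q' \text{ for all } (c',q')\in E_a \text{ with } c'|_A=c|_A .
\end{equation}
We fix one such $E_a$ for each $a$. We write $q\approx q'$ iff $q$ and $q'$ contain the same formulae of the form $[A]\psi$.
\end{definition}

\begin{lemma}\label{lem:moment}
If atemporal satisfiability is decidable, then the set of moment types is computable from $\phi$.
\end{lemma}

\begin{proof}
Take a variable $p_\psi$ for each $\psi\in\Phi$, and put $\hat q=\bigwedge_{\psi\in q}p_\psi\wedge\bigwedge_{\psi\in\Phi\setminus q}\neg p_\psi$. Then $a$ is a moment type iff
\[
\Box\bigvee_{q\in a}\hat q\ \wedge\ \bigwedge_{q\in a}\Diamond\hat q\ \wedge\ \Box\bigwedge_{[A]\psi\in\Phi}(p_{[A]\psi}\leftrightarrow[A]p_\psi)
\]
has an atemporal model. In one direction, take $W=E_a$. In the other, let $E_a$ consist of the pairs $(c(x),q)$ with $x\in W$ and $x\models\hat q$. \qed
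\end{proof}

It is convenient to put an artificial root below all moments. We label it with a new symbol $\iota$, and let $Q$ consist of $\iota$ and the types. We count $\{\iota\}$ as a further moment type, with $E_{\{\iota\}}$ a single pair $(c,\iota)$, and with $\iota\approx q$ only for $q=\iota$.

An \emph{interval} is a linear order isomorphic to a real interval. Let $r$ map a dense subset of an interval to $Q$, and let $t$ be any point of the interval. We write $L_r(t)$ for the set of values that $r$ takes arbitrarily close to $t$ on its left, and $R_r(t)$ for the same set on its right. Since $Q$ is finite, $r$ takes no other values sufficiently close to $t$ on the respective side.

\begin{definition}[Runs]
Let $\eta\in\Phi$ be $\un(\psi,\chi)$ or $\si(\psi,\chi)$, let $q$ be a type, and let $Z$ be a non-empty set of types. Consider the conditions:
\begin{itemize}
\item[{\rm\textbf{(R1)}}] $\eta\in q$ iff $\chi,\eta\in\bigcap Z$.
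\item[{\rm\textbf{(R2)}}] If $\chi\in\bigcap Z$, then: $\eta\in\bigcap Z$ iff $\psi\in\bigcup Z$ or $\psi\in q$ or $\chi,\eta\in q$.
\item[{\rm\textbf{(R3)}}] If $\chi,\eta\in\bigcap Z$, then $\psi\in\bigcup Z$.
\end{itemize}
We define the following, and no other instances of $\to$ hold:
\begin{itemize}
\item $q\to Z$ iff (R1) holds for all $\un$-formulae and (R2) for all $\si$-formulae;
\item $Z\to q$ iff (R2) holds for all $\un$-formulae and (R1) for all $\si$-formulae;
\item $\iota\to Z$ iff (R3) holds for all $\si$-formulae and $\phi^*\in\bigcap Z$;
\item $Z$ is \emph{final} iff (R3) holds for all $\un$-formulae.
\end{itemize}
A \emph{run} on an interval $I$ is a map $r:I\to Q$ with $L_r(t)\to r(t)$ at each non-least $t$, and $r(t)\to R_r(t)$ at each non-greatest $t$. If $I$ has no greatest point, then $r$ is \emph{accepting} iff the set of values that it takes cofinally is final.
\end{definition}

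Two runs that agree at a common endpoint can be glued into one run. Note also that $\iota$ can occur only at the least point of a run.

\begin{lemma}[Run Lemma]\label{lem:run}
Let $r(0)=\iota$, and let $r(t)$ be a type for each $t\in(0,\infty)$. Then $r$ is an accepting run iff (a) $\phi^*\in r(t)$ for all sufficiently small $t>0$, and (b) the truth clauses for all $\un$- and $\si$-formulae in $\Phi$ hold on $(0,\infty)$, with truth at $t$ read as membership in $r(t)$.
\end{lemma}

\begin{proof}
Condition (a) is part of $\iota\to R_r(0)$. We show that the conditions on $\eta=\un(\psi,\chi)$ are equivalent to its truth clause. The case of $\si$ is symmetric.

\textbf{(i)} Assume the truth clause. If $\eta$ holds at $t$ with witness $v$, then $\chi,\eta$ hold throughout $(t,v)$. If $\chi,\eta$ hold throughout some $(t,v)$, then a witness for any point of $(t,v)$ is a witness for $t$. This gives (R1). For (R2), suppose that $\chi$ holds just before $t$. A witness for a point just before $t$ lies before, at, or after $t$, which yields the three alternatives. Conversely, each alternative provides a witness for every point just before $t$. Condition (R3) at infinity is immediate.

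\textbf{(ii)} Assume the conditions, and let $\eta\in r(t)$. By (R1) there is a greatest $v\in(t,\infty]$ such that $\chi,\eta$ hold throughout $(t,v)$. If $\psi$ holds somewhere in $(t,v)$, we have a witness. Otherwise $v<\infty$ by (R3), and (R2) gives $\psi\in r(v)$ or $\chi,\eta\in r(v)$. The latter, with (R1), contradicts the choice of $v$. So $v$ is a witness.

Conversely, let $t<v$, let $\psi\in r(v)$, and let $\chi$ hold throughout $(t,v)$. By (R2) there is a least $u\in[t,v)$ such that $\eta$ holds throughout $(u,v)$. By (R1), $\eta\in r(u)$. If $u>t$, then (R2) at $u$ contradicts the choice of $u$. Hence $\eta\in r(t)$. \qed
\end{proof}

\begin{definition}[Words, Traces]
A \emph{letter} is a pair
\[
\ell(a,q)=(a,\{q'\in a\mid q'\approx q\}),
\]
where $a$ is a moment type and $q\in a$. A \emph{word} $w$ assigns a letter $(a_w(t),b_w(t))$ to each point of an interval of type $[0,\infty)$. A run $r$ on a subinterval \emph{follows} $w$ iff $r(t)\in b_w(t)$ at every non-greatest point $t$ of that subinterval.

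A \emph{trace} is an element of $Q\times\mathcal{P}(Q)\times Q$. The trace of a run $r$ on $[u,v]$, where $u<v$, is $(r(u),\{r(t)\mid u\le t<v\},r(v))$. We write $\Pi_w(u,v)$ for the set of traces of runs on $[u,v]$ that follow $w$.
\end{definition}

A letter records the types present at a moment, and those compatible with the choice actually made there. The right endpoint of a run is exempt because a history may leave $w$ at that point by a different choice.

\begin{definition}[Threads]
Let $(\pi_\alpha)_{\alpha<\lambda}$ be a sequence of sets of traces, with $\lambda$ countable. Given traces $(q_\alpha,K_\alpha,q'_\alpha)\in\pi_\alpha$ and a limit $\mu\le\lambda$, let $K_{<\mu}$ be the set of elements lying in $K_\alpha$ for cofinally many $\alpha<\mu$. These traces form a \emph{thread} iff $q_0=\iota$, $q_{\alpha+1}=q'_\alpha$ and $K_{<\mu}\to q_\mu$, for all indices below $\lambda$ with $\mu$ a limit.

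The thread \emph{reaches} $q$ iff $\lambda=0$ and $q=\iota$, or $\lambda=\alpha+1$ and $q=q'_\alpha$, or $\lambda$ is a limit and $K_{<\lambda}\to q$. It is \emph{accepting} iff $\lambda$ is a limit and $K_{<\lambda}$ is final.
\end{definition}

The existence of a thread reaching $q$, and the existence of an accepting thread, are monadic second-order properties of the sequence. By theorem \ref{thm:buchi} and a product construction, we compute one deterministic ordinal automaton $(S,s_0,\delta,\delta_{\lim})$ whose state determines all of these properties. We write $\Reach(s)$ for the set of elements of $Q$ reached by threads when the state is $s$. We call $s$ \emph{accepting} when it indicates an accepting thread.

\begin{lemma}[Thread Lemma]\label{lem:thread}
Let $w$ be a word on $I$, and let $(t_\alpha)$ be a strictly increasing sequence in $I$ that starts at its least point and is continuous at limits. Let $\pi_\alpha\subseteq\Pi_w(t_\alpha,t_{\alpha+1})$ for $\alpha<\lambda$, and let $s$ be the state after reading $(\pi_\alpha)_{\alpha<\lambda}$.
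\begin{itemize}
\item[{\rm(i)}] Suppose that $t_\lambda$ is defined. If $q\in\Reach(s)$, then some run on $[t_0,t_\lambda]$ from $\iota$ to $q$ follows $w$.
\item[{\rm(ii)}] Suppose that $(t_\alpha)_{\alpha<\lambda}$ is cofinal in $I$. If $s$ is accepting, then some accepting run on $I$ starting in $\iota$ follows $w$.
\end{itemize}
If $\pi_\alpha=\Pi_w(t_\alpha,t_{\alpha+1})$ for all $\alpha$, then both converses hold.
\end{lemma}

\begin{proof}
Given a thread, realize each of its traces by a run and take the union. Its left limit set at $t_\mu$ is $K_{<\mu}$, and in case (ii) its set of cofinal values is $K_{<\lambda}$. So the union is a run as required. For the converses, cut a given run at the points $t_\alpha$ and take the traces of the pieces. \qed
\end{proof}

\section{Decidability of Offers}\label{sec:offers}

We shall build models from half-lines, attaching new half-lines at every point of each old one. An offer records what the rest of the construction needs to know about a half-line: which kinds of points occur near its start, and which occur far from it.

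\begin{definition}[Kinds, Offers]\label{def:offer}
A \emph{kind} is a pair $(\pi,a')$ of a set of traces and a moment type. In a word $w$ on $[0,\infty)$, a point $t>0$ \emph{has kind} $(\pi,a')$ iff $a_w(t)=a'$ and $\pi\subseteq\Pi_w(0,t)$. A \emph{window} is a pair of reals $0<\theta<\theta'$.

Let $q\in a$. A pair $(\Near,\Far)$ of sets of kinds is an \emph{offer} for $(a,q)$ iff there are a word $w$ on $[0,\infty)$ and a window such that:
\begin{itemize}
\item[{\rm\textbf{(O1)}}] $w(0)=\ell(a,q)$, and some accepting run on $[0,\infty)$ starting in $q$ follows $w$;
\item[{\rm\textbf{(O2)}}] every $t\in(0,\theta')$ has a kind in $\Near$;
\item[{\rm\textbf{(O3)}}] every $t\in(\theta,\infty)$ has a kind in $\Far$.
\end{itemize}
\end{definition}

A point may have several kinds. By applying an order automorphism of $[0,\infty)$, we see that an offer has a witnessing word for \emph{every} window.

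The word and the runs in this definition are arbitrary functions. We replace each run by its values on a dense set, and the word by sets of permitted letters.

\begin{definition}[Sketches, Menus]
A \emph{sketch} on $I=[u,v]$ or $I=[u,\infty)$ is a map $\rho$ to $Q$ from a dense subset of $I$ containing the endpoints, which satisfies the conditions on runs at each point of its domain. Traces and acceptance are defined as for runs. For $t$ in the domain put $\Fill_\rho(t)=\{\rho(t)\}$, and for the other $t\in I$ put
\[
\Fill_\rho(t)=\{q\in L_\rho(t)\cap R_\rho(t)\mid L_\rho(t)\to q \text{ and } q\to R_\rho(t)\}.
\]
A \emph{menu} assigns a set $X_\ell\subseteq[0,\infty)$ to each letter $\ell$. A sketch on $I$ is \emph{safe} for the menu iff $\Fill_\rho(t)\cap b\neq\emptyset$ for every non-greatest $t\in I$ and every letter $\ell=(a,b)$ with $t\in X_\ell$.
\end{definition}

\begin{lemma}\label{lem:fill}
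Suppose that $t\in X_{w(t)}$ for all $t$. Then every safe sketch extends to a run that follows $w$. The run has the same trace if the interval is bounded, and is accepting if the sketch is.
\end{lemma}

\begin{proof}
Choose $r(t)\in\Fill_\rho(t)\cap b_w(t)$ at each non-greatest point, and keep the value at the greatest point. Every new value $r(t)$ is taken by $\rho$ arbitrarily close to $t$. Hence $r$ and $\rho$ take the same values on each open subinterval, and so they have the same limit sets. The claims follow. \qed
\end{proof}

\begin{lemma}[Offer Lemma]\label{lem:offer}
Given the set of moment types, it is decidable whether $(\Near,\Far)$ is an offer for $(a,q)$.
\end{lemma}

\begin{proof}
Consider the statement that there are a menu and a window such that:
\begin{itemize}
\item[{\rm\textbf{(M1)}}] $0\in X_{\ell(a,q)}$, and some safe accepting sketch on $[0,\infty)$ starts in $q$.
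\item[{\rm\textbf{(M2)}}] For every $t>0$ there is a letter $\ell=(a',b')$ with $t\in X_\ell$ such that the following hold. If $t<\theta'$, then for some $(\pi,a')\in\Near$ every member of $\pi$ is the trace of a safe sketch on $[0,t]$. If $t>\theta$, then the same holds with $\Far$ in place of $\Near$.
\end{itemize}
This statement implies that $(\Near,\Far)$ is an offer: put $w(0)=\ell(a,q)$, choose $w(t)$ as in (M2), and apply lemma \ref{lem:fill}.

Conversely, let $w$ witness an offer. We prove the statement with \emph{countable} sketches, and with each $X_\ell$ the union of a $G_\delta$ set and a countable set.

\textbf{(i) Countably many runs.} For all rationals $0\le u<v$ and each trace in $\Pi_w(u,v)$, fix a run on $[u,v]$ that has this trace and follows $w$. Let $\mathcal{R}$ consist of these runs and the run in (O1). Choose a countable set $D\subseteq[0,\infty)$ that contains the non-negative rationals and, for each $r\in\mathcal{R}$ and $q'\in Q$, contains:
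\begin{itemize}
\item a dense subset of $r^{-1}(q')$;
\item every point of the closure of $r^{-1}(q')$ that is not a limit of $r^{-1}(q')$ from both sides.
\end{itemize}
Points of the second sort are endpoints of complementary intervals of a closed set, so there are only countably many.

Let $r^\circ$ be the restriction of $r$ to $D$. It takes the same values as $r$ on every open subinterval. Hence it is a sketch with the same limit sets as $r$, and with the same trace or acceptance. Let $Z_r(t)$ be the set of $q'$ such that $t$ lies in the closure of $r^{-1}(q')$. For $t\notin D$ in the domain of $r$, the choice of $D$ gives
\begin{equation}\label{eq:Z}
r(t)\in Z_r(t)=L_r(t)=R_r(t).
\end{equation}

\textbf{(ii) The menu.} For $\ell=(a',b')$, let $B_{r,\ell}$ be the set of $t$ in the domain of $r$ such that no $q'\in b'\cap Z_r(t)$ satisfies both $Z_r(t)\to q'$ and $q'\to Z_r(t)$. Membership depends only on $Z_r(t)$. Thus $B_{r,\ell}$ is a finite Boolean combination of closed sets, and hence is $F_\sigma$. Put
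\[
X_\ell=\Big([0,\infty)\setminus\big(D\cup\bigcup_{r\in\mathcal{R}}B_{r,\ell}\big)\Big)\ \cup\ \{t\in D\mid w(t)=\ell\}.
\]
This set has the required form. We have $t\in X_{w(t)}$ for every $t$: if $t\notin D$ is in the domain of $r$, then by (\ref{eq:Z}) the value $r(t)$ shows that $t\notin B_{r,w(t)}$. Moreover, each $r^\circ$ is safe. At points of $D$ this holds because $r$ follows $w$, and at other points it holds by (\ref{eq:Z}) and the definition of $X_\ell$. In particular, (M1) holds.

\textbf{(iii) Arbitrary endpoints.} Let $t>0$, and let $r$ be any run on $[0,t]$ that follows $w$. Choose rationals $0=u_0<u_1<\cdots$ converging to $t$. Let $r_j\in\mathcal{R}$ be the run on $[u_j,u_{j+1}]$ that has the same trace as $r$ has there. Glue the sketches $r_j^\circ$, and add the value $r(t)$ at $t$. The result $\rho$ takes the same values as $r$ on each $[u_j,u_{j+1})$, so $L_\rho(t)=L_r(t)$. Therefore $\rho$ is a countable sketch with the trace of $r$. It is safe because each $r_j^\circ$ is safe.

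Thus every member of $\Pi_w(0,t)$ is the trace of a safe countable sketch, and (M2) holds with $\ell=w(t)$.

Last, restrict the statement to sketches all of whose fibres $\rho^{-1}(q')$ are $F_\sigma$, and to menus in which each $X_\ell$ is the union of an $F_\sigma$ set and the complement of one. By the two directions just proved, the restricted statement holds iff $(\Near,\Far)$ is an offer. Density, limit sets, traces, acceptance and safety are first-order definable from the order and these finitely many sets. The points $0,\theta,\theta'$ can be quantified existentially. So we can write the restricted statement as a sentence to which theorem \ref{thm:rabin} applies. \qed
\end{proof}

\section{Games of Countable Length}\label{sec:games}

We now define a game in which Builder proposes half-lines and Spoiler chooses where to leave them. The three classes of frames differ in when a play stops.

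\begin{definition}[The Basic Game]
A \emph{position} is either $\bot$ (Builder has failed) or a pair $(s,a)$, where $s\in S$ and $a$ is a moment type or the symbol $*$. The initial position is $(s_0,\{\iota\})$. A \emph{step} from $(s,a)$ proceeds as follows:
\begin{enumerate}
\item If $a=*$, Builder replaces it by a moment type $a$ of his choice.
\item If $a\not\subseteq\Reach(s)$, the next position is $\bot$. Otherwise Spoiler picks $q\in a$.
\item If there is no offer for $(a,q)$, the next position is $\bot$. Otherwise Builder picks such an offer $(\Near,\Far)$.
\item Spoiler picks a kind $(\pi,a')$, either from $\Near$ (a \emph{short} step) or from $\Far$ (a \emph{long} step). The next position is $(\delta(s,\pi),a')$.
\end{enumerate}
At a countable limit stage the position is $(\delta_{\lim}(Y),*)$, where $Y$ is the set of states occurring cofinally below that stage.
\end{definition}

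The state at any stage is thus the one that the automaton reaches on the sets $\pi$ chosen so far.

\subsection{The Games for $\Rel$ and $\Full$}

\begin{definition}[Arenas, Control]
An \emph{arena} has a finite set of vertices. Each vertex is coloured with one of the two players, and some vertices are \emph{terminal}. Each vertex has a \emph{step}, which is a finite game of perfect information whose outcomes are vertices. A function $\lim$ assigns a vertex to each non-empty set of vertices.

A play may start at any vertex. It proceeds by steps, and at each countable limit stage it moves to the value of $\lim$ on the set of cofinally visited vertices. It stops at the first \emph{positive} stage with a terminal vertex, if there is one.

A player \emph{controls} a vertex iff he has a strategy and a countable ordinal $\gamma$ such that, in every play from this vertex that follows the strategy:
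\begin{itemize}
\item the play does not stop at a vertex of the opponent's colour;
\item every convex set of positive stages whose vertices all have the opponent's colour has order type less than $\gamma$.
\end{itemize}
\end{definition}

It may happen that both players control a vertex. We only need one of them.

\begin{lemma}[Control Lemma]\label{lem:control}
There is an algorithm that, given an arena and a vertex, names a player who controls that vertex.
\end{lemma}

\begin{proof}
By induction on the number $k$ of non-terminal vertices of the arena $G$. If $k=0$, a play is a single step, and we name the player who can force an outcome of his own colour.

Otherwise let $U=\{u_0,\dots,u_{k-1}\}$ be the set of non-terminal vertices, and let $\sigma$ be the colour of $\lim(U)$. Write $G[u:\sigma']$ for the arena in which $u\in U$ is made terminal and is given colour $\sigma'$. The induction hypothesis applies to these arenas. We first find one vertex $v_0\in U$ and a player $\sigma_0$ who controls it in $G$. There are two cases, and we can compute which holds.

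\textbf{(i)} For some $u,v\in U$, the algorithm names the opponent of $\sigma$ at $v$ in $G[u:\sigma]$. His strategy avoids $u$ at all positive stages, so he controls $v$ in $G$ as well.

\textbf{(ii)} For all $u,v\in U$, the algorithm names $\sigma$ at $v$ in $G[u:\sigma]$. Let $\gamma$ be a common bound for these finitely many strategies. We show that $\sigma$ controls every $v\in U$ in $G$. He plays in phases indexed by ordinals. Phase $\mu+j$, where $\mu$ is zero or a limit and $j$ is finite, has the target $u=u_{j\bmod k}$. In it he follows his strategy for $G[u:\sigma]$ from the current vertex, until the play next arrives at $u$ or stops. The play cannot stop in the opponent's colour during a phase.

At a limit of completed phases, the set of cofinally visited vertices is exactly $U$. The vertex there is $\lim(U)$, which has colour $\sigma$. So the play does not stop in the opponent's colour there either. Moreover, a convex set of stages of the opponent's colour contains no such limit. It therefore meets at most $\omega$ consecutive phases, each in order type at most $\gamma$. Its order type is less than $\gamma\cdot\omega+1$.

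Now, at any vertex of $G$, name the player who is named there in $G[v_0:\sigma_0]$. If this is the opponent of $\sigma_0$, his strategy avoids $v_0$ at positive stages and works in $G$. If it is $\sigma_0$, he follows his strategy until the play arrives at $v_0$, and then switches to his strategy for $v_0$. If the two bounds are $\gamma_1$ and $\gamma_2$, then $\gamma_1+1+\gamma_2$ is a bound for the combined strategy. \qed
\end{proof}

\begin{definition}[The Arenas $G_\Rel$ and $G_\Full$]
Both arenas have the positions, steps and limits of the basic game. In both, $\bot$ is terminal and has Spoiler's colour. The terminal vertices of Builder's colour are all the positions $(s,*)$ in $G_\Rel$, and the positions $(s,*)$ with $s$ accepting in $G_\Full$. All other vertices are non-terminal and have Spoiler's colour.

For $\X\in\{\Rel,\Full\}$, the \emph{$\X$-winner} is the player named by lemma \ref{lem:control} at the initial position of $G_\X$.
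\end{definition}

If Builder is the $\X$-winner, every play following his strategy stops at a countable stage, in one of his terminal vertices. If Spoiler is the $\X$-winner, no play following his strategy reaches such a vertex.

\subsection{The Game for $\Inst$}

With a clock, Builder can no longer end a history when it suits him.

\begin{definition}[Timed Plays]
A \emph{timed strategy} for a player prescribes his moves in the basic game and also, before each step, a window $\theta<\theta'$. Step $\alpha$ then receives a \emph{duration} $d_\alpha>0$. The only constraints are that $d_\alpha<\theta'$ if the step is short, and $d_\alpha>\theta$ if it is long. The strategy may depend on earlier durations.

The \emph{time} at stage $\alpha$ is $t_\alpha=\sum_{\beta<\alpha}d_\beta$. A timed play stops when it reaches $\bot$ or when the time becomes infinite. Builder wins iff the time becomes infinite and the state at that stage is accepting. Otherwise Spoiler wins. A timed strategy is \emph{winning} iff it wins against all moves of the opponent and all permitted durations.
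\end{definition}

A timed play stops at a countable stage, since $\RR$ contains no increasing sequence of length $\omega_1$.

\begin{lemma}[Timing Lemma]\label{lem:timing}
Given the set of moment types, one can compute a player who has a winning timed strategy.
\end{lemma}

\begin{proof}
We cut a timed play into $\omega$ rounds, each of finite duration at least $1$.

\textbf{(i) Arenas for one round.} A \emph{report} is a pair $(x,Y)$, where $x\neq\bot$ is a position and $Y\subseteq S$. For a set $\Y$ of reports we define an arena $G_\Y$. Its vertices are $\bot$ and the triples $(x,Y,k)$, where $(x,Y)$ is a report and $k\in\{\text{short},\text{long}\}$. The component $x$ evolves as in the basic game. The component $Y$ collects all states seen so far, including the current one. The component $k$ records the last step, and is `short' at limit stages. Since $Y$ only grows, the vertex at a limit is determined by the cofinally visited vertices.

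The terminal vertices are $\bot$ and those with $k=\text{long}$. A vertex has Builder's colour iff it carries a report in $\Y$. For $x=(s,a)$ put $\hat x=(x,\{s\},\text{short})$. Call $\Y$ \emph{available at} $x$ iff lemma \ref{lem:control} names Builder at $\hat x$ in $G_\Y$. By lemma \ref{lem:offer} these arenas are computable, so availability is decidable.

\textbf{(ii) The outer game.} This game starts at the initial position. At $x$, Builder picks an available $\Y$, Spoiler picks a report $(x',Y)\in\Y$, and the game continues at $x'$. A player who cannot move loses. Builder wins an infinite play iff $\delta_{\lim}(Y_\infty)$ is accepting, where $Y_\infty$ is the union of the sets $Y$ picked infinitely often. By theorem \ref{thm:bl} we can compute a player $\sigma$ who has a winning strategy. Fix such a strategy.

Consider a finite outer play that follows it and ends at $x$. We claim that there is a set $\Y$ such that $\sigma$ controls $\hat x$ in $G_\Y$, and every report of colour $\sigma$ in $G_\Y$ is the result of some continuation of the outer play that follows the strategy.

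If $\sigma$ is Builder, take the set that he picks. If $\sigma$ is Spoiler, let $\mathcal{Z}$ be the set of his replies to all available sets, and let $\Y$ be the complement of $\mathcal{Z}$. This $\Y$ is not available, for the reply to it would lie in both $\Y$ and $\mathcal{Z}$. So Spoiler controls $\hat x$ in $G_\Y$, and the reports of his colour are those in $\mathcal{Z}$. This proves the claim.

\textbf{(iii) Playing a round.} Suppose that a round starts at position $x$ and time $T$. Player $\sigma$ takes $\Y$ from the claim and follows his controlling strategy in $G_\Y$, whose bound is $\gamma$. The round ends at the first later stage at which either the vertex is terminal, or the time is at least $T+1$ and the vertex has colour $\sigma$.

Since $\gamma$ is countable, there are positive reals $\varepsilon_\xi$, for $\xi<\gamma$, with finite sum. While $t_\alpha<T+1$, he announces the window $(T+1-t_\alpha,\,T+2-t_\alpha)$. Unless $\bot$ occurs first, there is a first stage $\beta$ with $t_\beta\ge T+1$, and it is countable. Suppose that the round has not ended at or before stage $\beta+\xi$. Then all stages from $\beta$ to $\beta+\xi$ have the opponent's colour, so $\xi<\gamma$. At that stage he announces the window $(\varepsilon_\xi/2,\,\varepsilon_\xi)$.

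It follows that the round ends at a countable stage. As long as all its steps are short, the time is at most $T+2+\sum_\xi\varepsilon_\xi$. A long step ends the round, at a finite time greater than $T+1$. So the time does not become infinite within a round. Any terminal vertex that is reached has colour $\sigma$. Therefore either the round ends at $\bot$, in which case $\sigma$ is Spoiler and has won, or it ends at a time at least $T+1$ with a report of colour $\sigma$. In the latter case he extends the outer play by this report and starts the next round.

\textbf{(iv) The outcome.} If $\omega$ rounds are completed, the time becomes infinite exactly at their limit. The states occurring cofinally below that stage are those seen in infinitely many rounds, that is, the members of $Y_\infty$. The last state is thus $\delta_{\lim}(Y_\infty)$. Since $\sigma$ wins the outer play, he wins the timed play. \qed
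\end{proof}

We call the player computed in this lemma the \emph{$\Inst$-winner}.

\section{Decidability of the Real-Time Logics}\label{sec:dec}

Fix $\X\in\{\Rel,\Full,\Inst\}$. We show that $\phi$ is satisfiable on $\X$ iff Builder is the $\X$-winner. We first use a model to defeat any strategy of Spoiler. We then turn a strategy of Builder into a canonical model. To treat the three cases together, we use the constant window $(1,2)$ when $\X\neq\Inst$.

\subsection{From Models to Plays}

\begin{lemma}\label{lem:sound}
If $\phi$ is satisfiable on $\X$, then Builder is the $\X$-winner.
\end{lemma}

\begin{proof}
Take a model on a frame in $\X$ in which $\phi$ holds somewhere. Add a root below all moments, and add it to every history. For $\X=\Inst$, rescale the clock so that it maps each history onto $[0,\infty)$.

Let $r_h(m)=\{\psi\in\Phi\mid m/h\models\psi\}$, with $r_h=\iota$ at the root. The set $a(m)=\{r_h(m)\mid h\in H_m\}$ is a moment type, as witnessed by the pairs $(c^m(h),r_h(m))$. Put $w_h(m)=\ell(a(m),r_h(m))$. We note two facts.
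\begin{itemize}
\item $r_h$ is an accepting run that follows $w_h$. Indeed, by (F1), an initial part of $h$ lies below a moment at which $\phi$ holds on some history. So $\phi^*$ holds on that part, and lemma \ref{lem:run} applies.
\item If $m\in h\cap h'$, then $w_h$ and $w_{h'}$ agree strictly below $m$, by (F4).
\end{itemize}

Suppose that Spoiler is the $\X$-winner. We play against his strategy, and build an increasing sequence of moments $m_\alpha$ that starts at the root and is continuous at limits. We maintain the following. The position at stage $\alpha$ is $(s_\alpha,a(m_\alpha))$ or $(s_\alpha,*)$. The set of traces chosen at step $\beta<\alpha$ is $\Pi_{w_h}(m_\beta,m_{\beta+1})$, for any $h$ through $m_\alpha$. For $\X=\Inst$, the clock shows $t_\alpha$ at $m_\alpha$.

At $*$, Builder picks $a(m_\alpha)$. By the converse of lemma \ref{lem:thread}(i), $a(m_\alpha)\subseteq\Reach(s_\alpha)$. When Spoiler picks $q$, Builder takes a history $h$ with $r_h(m_\alpha)=q$. He identifies the part of $h$ from $m_\alpha$ on with $[0,\infty)$, using elapsed clock time if $\X=\Inst$. For the current window, he plays
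\begin{align*}
\Near&=\{(\Pi_{w_h}(0,d),a_{w_h}(d))\mid 0<d<\theta'\},\\
\Far&=\{(\Pi_{w_h}(0,d),a_{w_h}(d))\mid d>\theta\}.
\end{align*}
This is an offer for $(a(m_\alpha),q)$. Spoiler's choice comes from some $d$ that is a permitted duration. We give the step this duration, and let $m_{\alpha+1}$ be the corresponding moment of $h$. In particular, the play never reaches $\bot$.

If $\X=\Rel$, the play reaches stage $\omega$, and hence a terminal vertex of Builder. This is a contradiction.

Otherwise the frame is full, so at a limit stage $\lambda$ the moments chosen so far lie on a history $h$. Suppose that they are cofinal in $h$, which for $\X=\Inst$ means exactly that $t_\lambda=\infty$. Then $s_\lambda$ is accepting, by the converse of lemma \ref{lem:thread}(ii). Spoiler's strategy excludes this. So they are bounded in $h$, and we let $m_\lambda$ be their supremum in $h$. The play thus continues through all countable stages. This yields an increasing sequence of moments of length $\omega_1$. By fullness it lies on a history of order type $\RR$, which is impossible. \qed
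\end{proof}

\subsection{The Canonical Real-Time Model}

Assume now that Builder is the $\X$-winner, and fix his strategy.

\begin{definition}[Canonical Tree]
A \emph{node} is a sequence $(e_\alpha,d_\alpha)_{\alpha<\lambda}$ of countable length, generated as follows. Each node comes with a play of the same length that follows the strategy and has not stopped.
\begin{itemize}
\item The empty sequence is a node, called the \emph{root}.
\item Let $z$ be a node. Its play and the strategy determine a moment type $a(z)$, a window $\theta<\theta'$, and an offer $(\Near,\Far)$ for each $q\in a(z)$. Fix a word $w_{z,q}$ that witnesses this offer for this window.

For each $e=(c,q)\in E_{a(z)}$ and each $d>0$, the sequence $z(e,d)$ is a node. In its last step Spoiler picks $q$, and then picks a kind that $d$ has in $w_{z,q}$. He takes this kind from $\Near$ if $d<\theta'$, and from $\Far$ otherwise. The duration is $d$.
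\item A sequence of countable limit length is a node iff its proper initial segments are nodes and the union of their plays does not stop at that limit.
\end{itemize}
We put $z<y$ iff $z$ is a proper initial segment of $y$, or $z=x(e,d)$ and $y$ begins with $x(e,d')$ for some $d'>d$.
\end{definition}

Let $y=(e_\alpha,d_\alpha)_{\alpha<\lambda}$, with $e_\alpha=(c_\alpha,q_\alpha)$, and let $y_\alpha$ be its initial segment of length $\alpha$. The predecessors of $y$ are the nodes $y_\alpha$ and the nodes $y_\alpha(e_\alpha,d)$ with $0<d<d_\alpha$, for $\alpha<\lambda$. They form a copy of the ordered sum $\sum_{\alpha<\lambda}[0,d_\alpha)$. For $\lambda>0$ this sum has order type $[0,1)$, because the countably many summands can be given summable lengths.

Label the $\alpha$-th summand by the restriction of $w_{y_\alpha,q_\alpha}$. These labellings extend one another as $y$ increases. So each maximal chain $h$ carries a labelling $w_h$, whose letter at $z$ has first component $a(z)$.

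\begin{lemma}\label{lem:chains}
The maximal chains of the canonical tree are the following.
\begin{itemize}
\item[{\rm(i)}] For each node $z$ and $e\in E_{a(z)}$, the downward closure $h_{z,e}$ of $\{z(e,d)\mid d>0\}$.
\item[{\rm(ii)}] For each sequence of countable limit length whose proper initial segments are nodes and whose play stops at that limit, the downward closure of those segments.
\end{itemize}
Each of them has order type $[0,\infty)$.
\end{lemma}

\begin{proof}
By the description of predecessors, the listed chains have no upper bound and have the stated order type. Being downward closed, they are maximal.

Let $h$ be any maximal chain. It has no last element, and length is non-decreasing along it. The proper initial segments of members of $h$ belong to $h$ and are linearly ordered by extension. If there is a longest one, $z$, then $h$ eventually consists of nodes $z(e,d)$ with a fixed $e$, and so $h=h_{z,e}$. Otherwise these segments are cofinal in $h$, and their union has limit length. This length is countable, since all plays following the strategy stop at a countable stage. The union is not a node, for it would be an upper bound of $h$. So its play stops there. \qed
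\end{proof}

Let $H$ consist of the chains of form (i) if $\X=\Rel$, and of all maximal chains otherwise.

\begin{lemma}[Existence Lemma]\label{lem:exist}
For each $h\in H$ there is an accepting run $r_h$ on $h$ that starts in $\iota$ and follows $w_h$. If $h=h_{z,e}$ with $e=(c,q)$, it can be chosen with $r_h(z)=q$.
\end{lemma}

\begin{proof}
The sets of traces in the play of a node are parts of kinds that the corresponding points have. So lemma \ref{lem:thread} applies to $w_h$, with the initial segments as the points $t_\alpha$.

\textbf{(i)} Let $h=h_{z,e}$, and let $s$ be the state at $z$. Since Builder's strategy avoids $\bot$, we have $q\in a(z)\subseteq\Reach(s)$. Lemma \ref{lem:thread}(i) gives a run from $\iota$ at the root to $q$ at $z$. Glue it to the accepting run that (O1) provides for $w_{z,q}$.

\textbf{(ii)} Let $h$ have form (ii). Then $\X\neq\Rel$, so the play stops in an accepting state. Apply lemma \ref{lem:thread}(ii). \qed
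\end{proof}

Distinct pairs $(z,e)$ give distinct chains, so we can fix all these runs at once. A history $h$ through $z$ continues from $z$ in exactly one of two ways. It \emph{turns along} some $e\in E_{a(z)}$ if it contains a node $z(e,d)$. It \emph{goes straight} if $z=x(e',d)$ and it contains a node $x(e',d')$ with $d'>d$. All histories that go straight at $z$ have the same letter there.

\begin{definition}[Canonical Real-Time Model]
The moments are the nodes other than the root, and the histories are the members of $H$ with the root removed. The choice sets at $z$ are those of $E_{a(z)}$. Moreover:
\begin{itemize}
\item if $h$ turns along $(c,q)$ at $z$, then $c^z(h)=c$;
\item if some histories go straight at $z$, with letter $(a(z),b)$, we fix one $(c,q)\in E_{a(z)}$ with $q\in b$, and put $c^z(h)=c$ for all of them;
\item $V(p)=\{z/h\mid p\in r_h(z)\}$.
\end{itemize}
\end{definition}

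Since $r_h$ follows $w_h$, this definition and lemma \ref{lem:exist} give two properties of each moment $z$.
\begin{itemize}
\item[{\rm\textbf{(E1)}}] For each $h\in H_z$ we have $r_h(z)\in a(z)$, and there is $q\approx r_h(z)$ with $(c^z(h),q)\in E_{a(z)}$.
\item[{\rm\textbf{(E2)}}] Each $e\in E_{a(z)}$ equals $(c^z(h),r_h(z))$ for some $h\in H_z$, namely $h=h_{z,e}$.
\end{itemize}

\begin{lemma}\label{lem:frame}
The frame of the canonical model belongs to $\X$.
\end{lemma}

\begin{proof}
We check the conditions of definition \ref{def:frames}.
\begin{itemize}
\item[{\rm\textbf{(F1)}}] The predecessors of a node form a chain. Since $E_{\{\iota\}}$ has a single element $e$, any two moments lie above the one-term node $(e,d)$ for small $d$.
\item[{\rm\textbf{(F2)}}] Histories have order type $\RR$ by lemma \ref{lem:chains}, and each $z$ lies on some $h_{z,e}$.
\item[{\rm\textbf{(F3)}}] This follows from (E2), since $E_{a(z)}$ projects onto the product of the choice sets.
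\item[{\rm\textbf{(F4)}}] Two histories that share a moment later than $z$ both go straight at $z$, or both turn along the same $e$.
\end{itemize}
If $\X\neq\Rel$, the frame is full by the choice of $H$. If $\X=\Inst$, send each node to the sum of its durations. This sum is finite, since the play has not stopped. The map is an isomorphism from each history onto an initial segment of $(0,\infty)$. It is unbounded on chains of form (i). It is also unbounded on chains of form (ii), because there the play stopped with infinite time. Its logarithm is therefore a clock. \qed
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\psi\in\Phi$ and all pairs $z/h$ of the canonical model, $z/h\models\psi$ iff $\psi\in r_h(z)$.
\end{lemma}

\begin{proof}
By induction on $\psi$. The atomic and Boolean cases hold by definition. The cases of $\un$ and $\si$ follow from lemma \ref{lem:run}. For $[A]\psi$, take $q\approx r_h(z)$ as in (E1).

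\textbf{(i)} Suppose that $[A]\psi\in r_h(z)$, so that $[A]\psi\in q$. Let $c^z(h')|_A=c^z(h)|_A$, and take $q'\approx r_{h'}(z)$ as in (E1). The right side of (\ref{eq:moment}) depends only on $c|_A$. Hence $[A]\psi\in q'$, and so $[A]\psi\in r_{h'}(z)$. The type $r_{h'}(z)$ occurs in some pair of $E_{a(z)}$, and (\ref{eq:moment}) for that pair gives $\psi\in r_{h'}(z)$. By the induction hypothesis, $z/h'\models\psi$.

\textbf{(ii)} Suppose that $[A]\psi\notin r_h(z)$, so that $[A]\psi\notin q$. By (\ref{eq:moment}) there is $(c',q')\in E_{a(z)}$ with $c'|_A=c^z(h)|_A$ and $\psi\notin q'$. By (E2), some $h'\in H_z$ has choice profile $c'$ and type $q'$ at $z$. By the induction hypothesis, $z/h'\not\models\psi$. \qed
\end{proof}

\begin{proof}[of theorem \ref{thm:main}]
Suppose that Builder is the $\X$-winner. By lemmas \ref{lem:run} and \ref{lem:truth}, $\Diamond\f\phi$ holds at the early moments of the canonical model. So $\phi$ is satisfiable on $\X$, by lemma \ref{lem:frame}. The converse is lemma \ref{lem:sound}.

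If atemporal satisfiability is decidable, then we can compute from $\phi$ the moment types (lemma \ref{lem:moment}), the automaton (theorem \ref{thm:buchi}), the offers (lemma \ref{lem:offer}), and the $\X$-winner (lemmas \ref{lem:control} and \ref{lem:timing}). This decides satisfiability on $\X$. The other direction of the equivalence follows from lemma \ref{lem:cons}. Last, atemporal satisfiability for $\C_0$ is decidable by \cite{Sch12}. \qed
\end{proof}

\begin{corollary}
Let $\X\in\{\Rel,\Full,\Inst\}$.
\begin{itemize}
\item[{\rm(i)}] For $\C=\C_0$, satisfiability on $\X$ remains decidable if valuations must depend on the moment only.
\item[{\rm(ii)}] For every $\C$ and every finite $k\ge1$, satisfiability is decidable on the frames in $\X$ in which each agent has at most $k$ choices at each moment.
\item[{\rm(iii)}] A formula satisfiable on $\X$ is satisfiable on a frame in $\X$ in which any two moments have a greatest common lower bound.
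\end{itemize}
\end{corollary}

\begin{proof}
\textbf{(i)} Replace each variable $p$ by $\Box p$. \textbf{(ii)} Require $|C_i|\le k$ in definition \ref{def:types}. The moment types can then be found by a finite search, and both directions of the proof respect the bound. \textbf{(iii)} Two incomparable moments of the canonical model begin with $x(e,d)$ and $x(e',d')$, where $x$ is their longest common initial segment. Their greatest common lower bound is $x(e,\min(d,d'))$ if $e=e'$. Otherwise it is $x$, which is then not the root. \qed
\end{proof}

\section{Conclusion}

On real time, relational frames, BT+AC frames and BT+AC frames with instants agree on the atemporal language but give three different temporal logics. Each of these is decidable whenever its atemporal fragment is, and in particular for individual agents together with the grand coalition. The procedure is not meant to be efficient, and we have not determined the exact complexity of the three logics. We also leave open whether they have natural axiomatizations, or cut-free calculi in the style of \cite{BerLyo19}.

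\end{document}
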